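# On the Dimension of Projections That Distinguish Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Ermakov, two bounded sets of hypotheses in $L_2$ are distinguishable exactly when some finite dimensional projection separates them. We ask how large the dimension must be if the hypotheses lie in a ball of radius $R$ and can be tested with $n$ observations. In the worst case it is $e^{(\kappa+o(1))n}$. Here $\kappa=R^2/2$ for a signal in white noise of level $n^{-1/2}$, $\kappa=2\log R$ for a density, and $\kappa=2R/e$ for a Poisson intensity. For densities we find the dimension up to a constant factor. In white noise it equals, up to an iterated logarithm, the size of the best code with the same energy and error probability. For exponentially small errors it is governed by Shannon's reliability function. If the data are grouped into cells, the number of cells needed is doubly exponential, with the same constant $\kappa$.

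## 1. Introduction

Criteria of distinguishability say whether uniformly consistent tests exist. They go back to Hoeffding and Wolfowitz [7] and Le Cam and Schwartz [11]. Larsson, Ramdas and Ruf [10] recently characterized the existence of a nontrivial test for arbitrary hypotheses.

For bounded sets in $L_2$, Ermakov ([2], [3, Theorems 2.8 and 2.11], see also [4]) found one criterion for signals, densities and Poisson intensities: some finite dimensional projection must separate the hypotheses. For independent samples, the probabilities of finitely many sets suffice [3, Theorem 2.3].

These results do not say how many linear functionals or sets are needed. Suppose that the hypotheses can be tested at a given sample size. Does this bound the dimension, and what is the best bound?

The closest result known to us is due to Janssen [8]. In a Gaussian shift experiment, consider a ball of radius $r$ in units of the noise. He showed that, in this ball, the power of any test is close to its level on the orthogonal complement of a subspace of dimension $O(e^{r^2})$. This answers the first question for a simple hypothesis. Detection of one of $N$ orthogonal signals is known to break down near $N=e^{r^2/2}$ (Burnashev and Begmatov [1]), which points to a smaller exponent in that case. We know of no sharp bound for two composite hypotheses.

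We consider three models, each with a parameter $\theta\in L_2(0,1)$:

- a signal $\theta$ observed as $dY(t)=\theta(t)\,dt+\epsilon\,dw(t)$;
- $n$ independent observations with density $\theta$;
- $n$ independent Poisson processes with intensity $\theta$.

The parameter set $\Theta$ is bounded, closed and convex. We test $H_0:\theta\in\Theta_0$ against $H_1:\theta\in\Theta_1$, where $\Theta_0,\Theta_1$ are arbitrary nonempty subsets of $\Theta$. For a test $K$ put
$$\alpha(K)=\sup_{\Theta_0}E_\theta K,\qquad \beta(K)=\sup_{\Theta_1}E_\theta(1-K).$$
For $0<\gamma<1$, call the hypotheses *$\gamma$-distinguishable* if $\alpha(K)+\beta(K)\le\gamma$ for some test $K$ at the given $\epsilon$ or $n$.

A subspace $\Gamma$ *separates* the hypotheses if their orthogonal projections $\Pi_\Gamma\Theta_0$ and $\Pi_\Gamma\Theta_1$ are at positive distance. Let $d(\Theta_0,\Theta_1)$ be the least dimension of such a subspace. We study its supremum over all $\gamma$-distinguishable pairs.

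Section 2 states the results. Section 3 proves those on white noise, and Section 4 those on densities and Poisson processes. The inductive choice of pairs in Lemma 3.1 comes from the proof of [3, Theorem 2.11]. In white noise we add a reflection symmetry of these pairs, which allows truncation and turns the pairs into a code.

We write $\Phi$ for the standard normal distribution function and $Z$ for a standard normal variable. Positive constants $c,C$ may change from line to line.

## 2. Main Results

### 2.1. Signal detection in $L_2$

Let $\Theta=\{\|\theta\|\le R\}$ and $r=R/\epsilon$. Denote by $D(r,\gamma)$ the supremum of $d(\Theta_0,\Theta_1)$ over all $\gamma$-distinguishable pairs.

**Theorem 2.1.** *Let $z=\Phi^{-1}(1-\gamma)$. The following hold for all large $r$, with constants depending only on $\gamma$.*

*i. We have*
$$\frac{c\,r}{\log\log r}\,e^{(r-z)^2/2}\le D(r,\gamma)\le C\,r\,e^{(r-z)^2/2}.\tag{2.1}$$

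*ii. There is a $\gamma$-distinguishable pair with $\Theta_0=\{0\}$ and $d(\Theta_0,\Theta_1)\ge c\,r^{-2}e^{(r-z)^2/2}$.*

In particular,
$$\log D(r,\gamma)=r^2/2-zr+\log r+O(\log\log\log r).$$
Polyanskiy, Poor and Verdú [13] obtained the same three terms for the logarithm of the largest number of signals of norm at most $r$ that can be decoded in unit white noise with error probability $\gamma$. We do not know whether the factor $\log\log r$ in (2.1) can be removed.

The connection with coding persists for exponentially small errors.

**Theorem 2.2.** *i. If $0<a<1/4$, then*
$$\lim_{r\to\infty}\frac{\log D(r,e^{-ar^2})}{r^2}=
\begin{cases}(1/\sqrt2-\sqrt a)^2,& a\le 1/8,\\ 1/4-a,& a\ge1/8.\end{cases}$$

*ii. If $a>1/4$, then $D(r,e^{-ar^2})\le 8a/(4a-1)$ for all large $r$.*

A dimension of the form (2.1) also suffices to preserve the whole power function of a test.

**Theorem 2.3.** *Let $0<\delta<1$ and $r\ge1$. For every test $K$ there are a subspace $\Gamma$ and a test $K_\Gamma$, depending only on the projection of the observation onto $\Gamma$, such that*
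$$\dim\Gamma\le C(\delta)\,r\,e^{(r-\Phi^{-1}(\delta))^2/2},\qquad
\sup_{\|\theta\|\le R}|E_\theta K-E_\theta K_\Gamma|\le\delta .$$

This extends Janssen's theorem from $\Gamma^\perp$ to the whole ball and halves its exponent. For $\delta<1/2$ the leading exponent $r^2/2$ is optimal. Indeed, if $\alpha(K)+\beta(K)<1-2\delta$, then such a $\Gamma$ separates the hypotheses, and Theorem 2.1 applies.

### 2.2. Hypothesis testing on a density

Let $\Theta$ be the set of densities with $\|\theta\|\le R$, where $R>1$. Denote by $D_n(\gamma)$ the supremum of $d(\Theta_0,\Theta_1)$ over all $\gamma$-distinguishable pairs.

**Theorem 2.4.** *For all large $n$,*
$$c(R,\gamma)\,R^{2n}\le D_n(\gamma)\le(1-\gamma)^{-2}R^{2n}.$$
*The lower bound is attained by densities bounded by $R^2$.*

Here the dimension has the order of the largest second moment of a likelihood ratio. In white noise that moment is $e^{r^2}$, and the dimension is only about its square root. The next theorem shows that the relevant quantity in general is entropy.

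### 2.3. Poisson processes, sets and grouped data

Let $\Psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Psi(x)\ge x^2$. For $B<\infty$ put
$$\Theta=\Big\{\theta\ge0:\int\Psi(\theta)\le B\Big\}.$$
In the density model we also require $\int\theta=1$. These classes include $L_p$-balls with $p\ge2$ and bands $a\le\theta\le b$. Assume that $\Theta$ contains a nonconstant function, and define
$$\operatorname{Ent}(\theta)=\int\theta\log\frac{\theta}{\int\theta},\qquad
\kappa=\sup_{\theta\in\Theta}\operatorname{Ent}(\theta),$$
with $\operatorname{Ent}(0)=0$.

Define $D_n(\gamma)$ as before. Let $D_n^{\rm set}(\gamma)$ be the same supremum for the least number of sets whose indicators span a separating subspace. Let $D_n^{\rm cell}(\gamma)$ be its analogue when the sets must form a partition.

**Theorem 2.5.** *In both the density model and the Poisson model, for every $0<\gamma<1$,*
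$$\lim_{n\to\infty}\frac{\log D_n(\gamma)}n=\lim_{n\to\infty}\frac{\log D^{\rm set}_n(\gamma)}n=\lim_{n\to\infty}\frac{\log\log D^{\rm cell}_n(\gamma)}n=\kappa .$$

*Example 2.1.* Let $\|\theta\|\le R$ and $m=\int\theta$. Jensen's inequality gives $\operatorname{Ent}(\theta)\le m\log(R^2/m^2)$, with equality for multiples of indicators of norm $R$. Thus $\kappa=2\log R$ for densities. Maximizing over $m$ gives $\kappa=2R/e$ for intensities. For intensities $0\le\theta\le b$ we get $\kappa=b/e$, the capacity of the Poisson channel found by Kabanov [9].

## 3. Proofs of Theorems of subsection 2.1

The first lemma applies to all three models. A *$\delta$-chain* of length $N$ for a test $K$ is a sequence of pairs $\theta_i^0,\theta_i^1\in\Theta$, $1\le i\le N$, such that
$$E_{\theta_i^1}K-E_{\theta_i^0}K\ge\delta,\qquad \theta_i^1-\theta_i^0\perp\theta_j^0,\theta_j^1\quad(j<i).$$

**Lemma 3.1.** *Let $\alpha(K)+\beta(K)\le\gamma$.*

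*i. If a finite dimensional $\Gamma$ does not separate the hypotheses, there are $\theta^0,\theta^1\in\Theta$ with $\theta^1-\theta^0\perp\Gamma$ and*
$$E_{\theta^0}K\le\alpha(K),\qquad E_{\theta^1}K\ge1-\beta(K).\tag{3.1}$$

*ii. If $d(\Theta_0,\Theta_1)>2N-2$, there is a $(1-\gamma)$-chain of length $N$ whose pairs satisfy (3.1). Hence $d(\Theta_0,\Theta_1)$ is at most twice the maximal length of such a chain.*

*Proof.* Let $L_\theta$ be the likelihood ratio with respect to the zero signal, the uniform density or the unit intensity. The inner product $E L_\theta L_\eta$ equals, respectively,
$$e^{(\theta,\eta)/\epsilon^2},\qquad(\theta,\eta)^n,\qquad e^{n(\theta-1,\eta-1)}.$$
It is bounded on $\Theta^2$ and weakly continuous in $\theta$. So $\theta\mapsto L_\theta$ is weakly continuous as a map into the closed span of the $L_\eta$. Therefore $\theta\mapsto E_\theta K$ is weakly continuous on $\Theta$.

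For *i*, take sequences in $\Theta_0$ and $\Theta_1$ whose projections approach each other, and pass to weak limits along a subsequence. For *ii*, apply *i* repeatedly to the span of the pairs already chosen. ∎

In the rest of this section we rescale so that $\epsilon=1$ and $R=r$. Write $Y(h)=\int h\,dY$, so that $L_\theta=\exp\{Y(\theta)-\|\theta\|^2/2\}$. The symbol $E$ denotes expectation under the zero signal.

Given a chain, adjoin $2N$ new orthogonal coordinates to the observation. Use one for each $\theta_i^\sigma$ to raise its norm to exactly $r$. The test ignores the new coordinates, so we still have a chain. Put $L_i^\sigma=L_{\theta_i^\sigma}$.

The reflection in the hyperplane orthogonal to $\theta_i^1-\theta_i^0$ now exchanges $\theta_i^0$ and $\theta_i^1$ and fixes all earlier vectors. This gives the following symmetry.

**(S)** *For each $i$, the joint law of $(L_j^0,L_j^1)_{j\le i}$ is unchanged when $L_i^0$ and $L_i^1$ are exchanged.*

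**Lemma 3.2.** *If $\Phi(u)<\delta$, the length of a $\delta$-chain satisfies*
$$N\le\frac{e^{r^2/2-ur}}{\sqrt{2\pi}\,r\,(\delta-\Phi(u))^2}.$$
*In particular, $N\le C(\delta)\,r\,e^{(r-\Phi^{-1}(\delta))^2/2}$ for $r\ge1$.*

*Proof.* Let $M=e^{r^2/2-ur}$, and let $L=L_\theta$ with $\|\theta\|=r$. Under $\theta$, the variable $\log(L/M)$ has the law of $r(Z+u)$. Hence $E(L-M)_+\le\Phi(u)$, and
$$E(L\wedge M)^2=E_\theta\min(L,M^2/L)=M\,Ee^{-r|Z+u|}\le\frac{2M}{\sqrt{2\pi}\,r}.$$
By (S), the variables $\Delta_i=L_i^1\wedge M-L_i^0\wedge M$ are centered and orthogonal. Also $E\Delta_i^2\le2E(L\wedge M)^2$. Therefore
$$N\delta\le E\Big[K\sum_i(L_i^1-L_i^0)\Big]\le N\Phi(u)+\frac12E\Big|\sum_i\Delta_i\Big|\le N\Phi(u)+\Big(\frac{NM}{\sqrt{2\pi}\,r}\Big)^{1/2}.$$
This proves the first bound. For the second, take $u=\Phi^{-1}(\delta)-1/r$. ∎

Lemmas 3.1 and 3.2 prove the upper bound in (2.1).

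*Proof of Theorem 2.3.* Put $K_\Gamma=E[K\mid Y(h),h\in\Gamma]$. Then $E_\theta K_\Gamma=E_{\Pi_\Gamma\theta}K$. Start with $\Gamma=\{0\}$. As long as some $\theta$ in the ball has $|E_\theta K-E_{\Pi_\Gamma\theta}K|>\delta$, record the pair $\theta,\Pi_\Gamma\theta$ and add $\theta$ to $\Gamma$.

With each pair ordered by power, the recorded pairs form a $\delta$-chain. Lemma 3.2 bounds the number of steps. ∎

The lower bounds use the following observation.

**Lemma 3.3.** *Let $e_1,\dots,e_N$ be orthonormal and $\dim\Gamma=d$. There are $a_i\in[0,1]$ with $\sum a_i\le d$ and the following property. If $a_i<1$, then $e_i+g_i\perp\Gamma$ for some $g_i\in\operatorname{span}(e_j:j\ne i)$ with $\|g_i\|^2=a_i/(1-a_i)$.*

*Proof.* Let $W=\operatorname{span}(e_j)\cap\Gamma^\perp$ and $a_i=1-\|\Pi_We_i\|^2$. Then $\sum a_i=N-\dim W\le d$. Take $e_i+g_i=\Pi_We_i/(1-a_i)$. ∎

From now on $\rho=\sqrt{r^2-1}$.

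*Proof of the lower bound in (2.1).* Define $u$ by $\Phi(-u)=\gamma-3/r$, and put
$$s=4\sqrt{\log r},\qquad t=\sqrt{\rho^2-s^2},\qquad k=\lceil2s^2\rceil,\qquad b=2\log k,$$
$$\tau=\rho(\rho-u),\qquad N=\Big\lfloor\frac1{2b\,\Phi(u-\rho)}\Big\rfloor .$$
We have $\rho-u=r-z+O(1/r)$, and $b$ has order $\log\log r$. So $N$ has the order of the left side of (2.1).

Take orthonormal vectors $e_i,f_{il}$ for $i\le N$, $l\le k$. Put $x_i=\rho e_i$ and $y_{il}=te_i+sf_{il}$, and let
$$\Theta_0=\{x_i:i\le N\},\qquad\Theta_1=\{y_{il}+g:\ i\le N,\ l\le k,\ \|g\|\le1,\ g\perp e_i,f_{il}\}.$$
Both sets lie in the ball of radius $r$.

*The dimension.* Let $\dim\Gamma\le N/4$. Apply Lemma 3.3 separately to $(e_i)$ and to $(f_{il})$, obtaining numbers $a_i$ and $a_{il}$. Some $i$ has $a_i+\sum_la_{il}\le1/2$, and then some $l$ has $a_{il}\le1/(2k)$.

Thus $\Gamma^\perp$ contains vectors $e_i+g'$ and $f_{il}+g''$ with $\|g'\|^2\le1$ and $\|g''\|^2\le1/k$. Here $g'$ and $g''$ are orthogonal to each other and to $e_i,f_{il}$. The vector
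$$x_i+s(f_{il}+g'')-(\rho-t)(e_i+g')=y_{il}+sg''-(\rho-t)g'$$
has the same projection as $x_i$. It belongs to $\Theta_1$, because $s^2/k+(\rho-t)^2\le1$ for large $r$. Hence $d(\Theta_0,\Theta_1)>N/4$.

*The test.* Call the coordinates $e_i,f_{i1},\dots,f_{ik}$ block $i$. Its score is
$$Q_i=\max\{Y(x_i),\ \max_lY(y_{il})-b\}.$$
The block has type 0 if $Q_i=Y(x_i)$, and type 1 otherwise. Accept $H_0$ when the largest score exceeds $\tau$ and belongs to a block of type 0.

Fix $i$ and put $Q=\max(\tau,\max_{j\ne i}Q_j)$. Let $A$ be the event that the test accepts $H_0$ when block $i$ is omitted. The pair $(Q,1_A)$ is independent of block $i$.

Under $x_i$, an error requires either that block $i$ has type 1, or that $Y(x_i)\le Q$ and $A$ fails. Under $y_{il}+g$, an error requires either that block $i$ has type 0, or that $Y(y_{il})\le Q+b$ and $A$ occurs.

The vectors $x_i,y_{il}$ have equal norms and are at distance at least $s$. So the two probabilities of a wrong type are at most $k\Phi(-s/2)$ and $\Phi(b/s-s/2)$. Both are $o(1/r)$.

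Next we show that $g$ has a negligible effect on $(Q,1_A)$. We use the inequality $\Phi(-v-w)\le e^{-vw}\Phi(-v)$ for $w\ge0$. For a block of pure noise, $y\ge0$ and large $r$, it gives
$$P(Q_j>\tau+y)\le(1+ke^{-b/2})\,\Phi(u-\rho)\,e^{-y/2}\le\frac{e^{-y/2}}{bN}.\tag{3.2}$$

Replace the data of each block $j\ne i$ by a fixed symbol whenever $Q_j\le\tau$. The pair $(Q,1_A)$ is a function of these censored blocks. Let $g_j$ be the component of $g$ in block $j$, so that $E(L_{g_j}-1)^4\le C\|g_j\|^4$. By (3.2) and the Cauchy–Schwarz inequality, the $\chi^2$-divergence of the censored block from its pure noise law is at most
$$2E\big[(L_{g_j}-1)^2\,1_{\{Q_j>\tau\}}\big]\le C\|g_j\|^2N^{-1/2}.$$
The blocks are independent and $\sum\|g_j\|^2\le1$. Hence $g$ changes the law of $(Q,1_A)$ by $O(N^{-1/4})=o(1/r)$ in total variation.

With $(Q,1_A)$ distributed as under pure noise, we obtain
$$\begin{aligned}\alpha(K)+\beta(K)&\le E\,\Phi\Big(\frac{Q+b1_A}\rho-\rho\Big)+o(1/r)\\&\le\Phi(-u)+\frac{E(Q-\tau)+bP(A)}\rho+o(1/r).\end{aligned}$$
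By (3.2), $E(Q-\tau)\le2/b\le1$ and $bP(A)\le1$. So the sum of errors is at most $\gamma$ for large $r$. ∎

*Proof of ii in Theorem 2.1.* Put
$$V_N=\{\rho e_i+g:\ i\le N,\ \|g\|\le1,\ g\perp e_i\}.$$
If $\dim\Gamma\le N/r^2$, Lemma 3.3 gives an $i$ with $\rho\|g_i\|\le1$. Thus $V_N$ meets $\Gamma^\perp$, and
$$d(\{0\},V_N)>N/r^2,\qquad d(-V_N,V_N)>N/r^2.\tag{3.3}$$
Keep $u$ as above and take $N=\lfloor3/(r\Phi(u-\rho))\rfloor$, which is at least $ce^{(r-z)^2/2}$. Reject $\{0\}$ when $\max_jY(e_j)>\rho-u$. This test has $\alpha\le3/r$ and $\beta\le\Phi(-u)=\gamma-3/r$. ∎

For Theorem 2.2 we show that a chain is a code. The average error probability of maximum likelihood decoding of $\theta_1^0,\dots,\theta_N^0$ is
$$p_e=\frac1NE\Big[\sum_iL_i^0-\max_iL_i^0\Big].$$

**Lemma 3.4.** *For a $(1-\gamma)$-chain with all norms equal to $r$, we have $p_e\le6\gamma$.*

*Proof.* Put $S_i^\sigma=\sum_{j\le i}L_j^\sigma$, $m_i=S_i^0\wedge S_i^1$ and $G_i=|S_i^1-S_i^0|$. Then
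$$Em_N\le E[KS_N^0+(1-K)S_N^1]\le N\gamma.$$
If $\sigma$ labels the smaller of $S_{i-1}^0,S_{i-1}^1$, then $m_i-m_{i-1}\ge L_i^\sigma\wedge G_{i-1}$. By (S), the expectation of the right side is unchanged when $L_i^\sigma$ is replaced by $L_i^0$. Hence
$$E\sum_iL_i^0\wedge G_{i-1}\le N\gamma .\tag{3.4}$$

By telescoping, with the empty maximum equal to zero,
$$\sum_iL_i^0-\max_iL_i^0=\sum_iL_i^0\wedge\max_{j<i}L_j^0\le\sum_iL_i^0\wedge S_{i-1}^0 .$$
The indices with $S_{i-1}^0\le2m_N$ form an initial segment $1,\dots,q$. They contribute at most $2S_{q-1}^0\le4m_N$ to the last sum.

For the other indices, $G_{i-1}\ge S_{i-1}^0-m_N\ge S_{i-1}^0/2$. They contribute at most twice the sum in (3.4). Taking expectations gives $Np_e\le6N\gamma$. ∎

*Proof of i in Theorem 2.2.* The reliability function of the Gaussian channel without a bandwidth constraint [6, 15] is
$$\mathcal E(x)=\begin{cases}1/4-x,&0<x\le1/8,\\(1/\sqrt2-\sqrt x)^2,&1/8\le x<1/2.\end{cases}$$
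It is continuous and strictly decreasing, and the claimed limit is $\mathcal E^{-1}(a)$. Fix $0<x<1/2$ and let $N=\lceil e^{xr^2}\rceil$.

*Upper bound.* Any $N$ signals $\theta_i$ of norm $r$ satisfy
$$p_e\ge\exp\{-(\mathcal E(x)+o(1))r^2\}.\tag{3.5}$$
This is classical [15]. We include a proof by the method of Shannon, Gallager and Berlekamp [14].

Fix $0<\lambda\le1$ and an integer $\ell\ge1$. Write the noise as $\sqrt\lambda\,Y'+\sqrt{1-\lambda}\,Y''$ with independent white noises $Y',Y''$. Accordingly $L_{\theta_i}=L_i'L_i''$, where both factors have mean one. Define $v$ by $N\Phi(-v)=2\ell$, and let $J=\{i:Y'(\theta_i)\ge rv\}$. Then $E|J|=2\ell$, and $L_i'\ge T=e^{\sqrt\lambda rv-\lambda r^2/2}$ for $i\in J$.

Among any $\ell+1$ of the signals, two have inner product at least $-r^2/\ell$. So $J$ contains at least $(|J|-\ell)/2$ disjoint pairs of this kind. For each such pair,
$$E(L_i''\wedge L_j'')\ge2\Phi(-w),\qquad w=r\sqrt{(1-\lambda)(1+1/\ell)/2}.$$
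The sum of all likelihood ratios minus their maximum is at least the sum of the minima over disjoint pairs. Conditioning on $Y'$, we get $Np_e\ge\ell\,T\,\Phi(-w)$. Since $v\sim r\sqrt{2x}$,
$$-r^{-2}\log p_e\le x-\sqrt{2\lambda x}+\lambda/2+(1-\lambda)(1+1/\ell)/4+o(1).$$
Take $\lambda=\min(1,8x)$ and let $\ell\to\infty$ to obtain (3.5).

If $\mathcal E(x)<a$, then (3.5) and Lemma 3.4 exclude $(1-e^{-ar^2})$-chains of length $N$ for large $r$. By Lemma 3.1, $D(r,e^{-ar^2})\le2N$.

*Lower bound.* Test $-V_N$ against $V_N$ by the sign of the coordinate $Y(e_j)$ of largest modulus. For $0\le q\le1$, the error probability at $\pm\rho e_i$ is at most
$$E\min\{1,2N\Phi(-\rho-Z)\}\le e^{-\rho^2/2}+N^q\exp\Big\{-\frac{q\rho^2}{2(1+q)}\Big\}.$$
Optimizing over $q$ gives $\exp\{-(\mathcal E(x)-o(1))r^2\}$.

By the Neyman–Pearson lemma, a shift of norm at most one raises a probability $p$ to at most $\Phi(\Phi^{-1}(p)+1)$. So the same exponent holds uniformly on $\pm V_N$. If $\mathcal E(x)>a$, then (3.3) gives $D(r,e^{-ar^2})>N/r^2$ for large $r$. ∎

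*Proof of ii in Theorem 2.2.* Take a chain satisfying (3.1). The test distinguishes every $\theta_j^0$ from every $\theta_i^1$, so
$$2\Phi(-\|\theta_i^1-\theta_j^0\|/2)\le e^{-ar^2}.$$
For $j<i$ it follows that
$$(\theta_i^0,\theta_j^0)=(\theta_i^1,\theta_j^0)\le-(4a-1-o(1))r^2 .$$
Since $\|\sum_i\theta_i^0\|^2\ge0$, we get $N\le4a/(4a-1)+o(1)$. As $N$ is an integer, the $o(1)$ may be dropped for large $r$. Apply Lemma 3.1. ∎

## 4. Proofs of Theorems of subsections 2.2 and 2.3

Let $\nu$ be Lebesgue measure on $(0,1)$. Malykhin [12] proved that independent functions cannot be approximated, even in measure, by a space of much smaller dimension. We need a dual form of this fact, which we prove directly.

**Lemma 4.1.** *For $0<p<1$ there is $0<c_0<1-p$ such that the following holds for all large $N$. Let $A_1,\dots,A_N$ be independent sets of measure $p$. Let $\Gamma\subset L_2$ have dimension at most $c_0N$, or be the space of step functions on a partition with at most $e^{c_0N}$ cells. Then there are an index $i$ and a function $h\perp\Gamma$ with*
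$$0\le h\le1\ \text{on }A_i,\qquad-1\le h\le0\ \text{off }A_i,\qquad\int|h|=c_0 .$$

*Proof.* We first find an $i$ such that
$$\nu(\{\varphi>0\}\triangle A_i)\ge c_0\quad\text{for all }\varphi\in\Gamma.\tag{4.1}$$
Suppose instead that for each $i$ some $\varphi_i\in\Gamma$ violates (4.1). By Markov's inequality, the binary vectors $(1_{A_i}(x))_i$ and $(1_{\{\varphi_i(x)>0\}})_i$ differ in at most $2c_0N$ places on a set of measure at least $1/2$.

Let $\mathrm H$ be the binary entropy in nats. The second vector takes at most $e^{N\mathrm H(c_0)}$ values. For a partition this is immediate. For a subspace it follows from Sauer's lemma, since the sets $\{y\in\mathbb R^d:(y,v)>0\}$ form a class of VC dimension $d$.

Each value of the first vector has measure at most $\max(p,1-p)^N$. Thus
$$1/2\le e^{N(\mathrm H(c_0)+\mathrm H(2c_0))}\max(p,1-p)^N.$$
This is false for small $c_0$ and large $N$, which proves (4.1).

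Put $\chi=2\cdot1_{A_i}-1$. The set $\{0\le\omega\le1\}$ is convex and weakly compact in $L_2$. By the minimax theorem and (4.1),
$$\max_{0\le\omega\le1,\ \omega\chi\perp\Gamma}\int\omega=\max_{0\le\omega\le1}\inf_{\varphi\in\Gamma}\int\omega(1-\chi\varphi)=\inf_{\varphi\in\Gamma}\int(1-\chi\varphi)_+\ge c_0 .$$
Take a maximizer $\omega$, scale it to have integral $c_0$, and put $h=\omega\chi$. ∎

*Proof of Theorem 2.4.* The upper bound is a quantitative form of the orthogonality argument in [3]. For a $(1-\gamma)$-chain, the functions $\Delta_i=(\theta_i^1)^{\otimes n}-(\theta_i^0)^{\otimes n}$ are orthogonal and have integral zero. Also $\|\Delta_i\|^2\le2R^{2n}$. Hence
$$N(1-\gamma)\le\Big(K-\tfrac12,\sum_i\Delta_i\Big)\le\tfrac12\sqrt{2NR^{2n}},$$
and Lemma 3.1 gives the upper bound.

For the lower bound put $p=R^{-2}$ and $N=\lfloor\gamma e^{-1/p}p^{-n}/2\rfloor$. Take independent sets $A_1,\dots,A_N$ of measure $p$, and let $\Theta_1=\{R^21_{A_i}:i\le N\}$. Let $\Theta_0$ consist of the densities $g\le R^2$ with
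$$\sum_j\Big(\int_{A_j}g\Big)^n\le\gamma.$$
Reject $H_0$ when the whole sample lies in some $A_j$. This test has $\alpha\le\gamma$ and $\beta=0$.

Let $\dim\Gamma\le c_0N-1$. Add the constants to $\Gamma$ and apply Lemma 4.1. Then $g=R^21_{A_i}-h$ is a density bounded by $R^2$, and $\int_{A_i}g=1-c_0/2$.

For $j\ne i$ we have $\int_{A_j}g=p-b_j$, where $b_j=(h,1_{A_j}-p)$. Here $|b_j|\le c_0/2$, and $\sum b_j^2\le1$ by Bessel's inequality. So at most $n^2$ indices have $|b_j|>1/n$, and for large $n$
$$\sum_j\Big(\int_{A_j}g\Big)^n\le(n^2+1)(1-c_0/2)^n+N(p+1/n)^n\le\gamma.$$
Thus $g\in\Theta_0$, and $g$ has the same projection as a point of $\Theta_1$. Hence $d(\Theta_0,\Theta_1)>c_0N-1$. ∎

The next lemma is a spectral approximation in the spirit of the weak regularity lemma of Frieze and Kannan [5].

**Lemma 4.2.** *Let $K:(0,1)^k\to[0,1]$ be symmetric and $d\ge2$. There is a space $\Gamma_k$, spanned by at most $Cd\log d$ indicators, with the following property. Let $f_0,f_1\in L_2$ be densities with $f_1-f_0\perp\Gamma_k$, and put $f_t=(1-t)f_0+tf_1$. Then for $M\ge1$ and $0<s\le1$,*
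$$\Big|\int K\,(f_1^{\otimes k}-f_0^{\otimes k})\Big|\le k\|f_1-f_0\|\int_0^1\Big[2\sqrt{M/d}+M^{-s}\Big(\int f_t^{1+s}\Big)^{k-1}\Big]dt .$$

*Proof.* The operator $Tv(x)=\int K(x,y)v(y)\,dy$, where $y\in(0,1)^{k-1}$, has Hilbert–Schmidt norm at most one. So at most $d$ of its singular values exceed $d^{-1/2}$. Since $\|Tv\|_\infty\le\|v\|_1$, the corresponding left singular functions $\varphi_l$ are bounded by $\sqrt d$.

Round each $\varphi_l$ down to a multiple of $1/d$. By binary expansion, the rounded function is a linear combination of at most $C\log d$ indicators. Let $\Gamma_k$ be the span of all these indicators.

Let $v$ be a density and $v'=v1_{\{v\le M\}}$. Then $\|v'\|^2\le M$ and $\|Tv'\|\le1$. Thus $Tv'$ is within $\sqrt{M/d}$ of a sum $\sum c_l\varphi_l$ with $\sum|c_l|\le\sqrt d$. Rounding changes this sum by at most $d^{-1/2}$. Hence
$$\operatorname{dist}(Tv,\Gamma_k)\le2\sqrt{M/d}+\int_{v>M}v\le2\sqrt{M/d}+M^{-s}\int v^{1+s}.$$
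It remains to use
$$\frac{d}{dt}\int Kf_t^{\otimes k}=k\,\big(f_1-f_0,\ Tf_t^{\otimes(k-1)}\big).\qquad∎$$

*Proof of the upper bounds in Theorem 2.5.* We have $D_n\le D_n^{\rm set}$ and $D_n^{\rm cell}\le2^{D_n^{\rm set}}$. So it suffices to bound $D_n^{\rm set}$.

Let $\theta\in\Theta$, $m=\int\theta>0$ and $f=\theta/m$. For $0\le s\le1/4$ we have $x^{1+s}\log^2x\le C(1+x^{3/2})$. Both $m$ and $m\int f^{3/2}$ are at most $\|\theta\|\le\sqrt B$. By Taylor's formula, uniformly on $\Theta$,
$$m\Big(\int f^{1+s}-1\Big)\le s\kappa+Cs^2 .\tag{4.2}$$

Let $\alpha(K)+\beta(K)\le\gamma$. By sufficiency, there are symmetric tests $K_k$ such that
$$E_\theta K=\sum_k\pi_k\int K_kf^{\otimes k}.$$
In the density model $\pi_n=1$. In the Poisson model $(\pi_k)$ is the Poisson law with mean $nm$.

Fix $\eta>0$ and put $M=e^{n(\kappa+\eta)}$ and $d=\lceil e^{n(\kappa+2\eta)}\rceil$. Let $\Gamma$ be spanned by the constants and the spaces $\Gamma_k$ given by Lemma 4.2 for $K_k$, $1\le k\le n^2$. It is spanned by at most $e^{n(\kappa+2\eta+o(1))}$ indicators.

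Suppose that $\theta^0,\theta^1\in\Theta$ are distinct and $\theta^1-\theta^0\perp\Gamma$. They have the same mass $m>0$, and the segment between them lies in $\Theta$. Apply Lemma 4.2 to $\theta^0/m$ and $\theta^1/m$. In the Poisson model, sum over $k$ using $k\pi_k=nm\pi_{k-1}$; the terms with $k>n^2$ contribute $o(1)$. In the density model, use $y^{n-1}\le e^{n(y-1)}$ for $y\ge1$. In both cases (4.2) gives
$$|E_{\theta^1}K-E_{\theta^0}K|\le2n\sqrt B\,\big(2e^{-n\eta/2}+e^{-ns(\eta-Cs)}\big)+o(1).$$
For a small fixed $s$ this tends to zero, uniformly in $K,\theta^0,\theta^1$. By *i* of Lemma 3.1, $\Gamma$ separates the hypotheses for large $n$. ∎

*Proof of the lower bounds in Theorem 2.5.* Fix $0<\eta<\kappa$. We first choose a nearly extremal function that can be perturbed inside $\Theta$.

By Jensen's inequality, $\Theta$ is closed under conditional expectations. So it contains a step function $f^*$ with $\operatorname{Ent}(f^*)>\kappa-\eta$. Let $m=\int f^*$. Split $(0,1)$ into two sets of measure $1/2$ carrying the larger and the smaller values of $f^*$. Averaging $f^*$ over them gives an element of $\Theta$ with values $m\pm b$, where $b>0$. By convexity of $\Psi$, we have $m+bh\in\Theta$ whenever $|h|\le1$ and $\int h=0$.

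Put $f=(1-\zeta)f^*+\zeta m$, with $\zeta>0$ so small that $I=\operatorname{Ent}(f)>\kappa-\eta$. This is a positive nonconstant step function. Let $f_1,f_2,\dots$ be independent functions on $(0,1)$ with the same distribution as $f$. By convexity of $\Theta$,
$$f_i-\tau h\in\Theta\qquad\text{if }\ |h|\le1,\quad\int h=0,\quad0<\tau\le\zeta b .$$

Choose $w$ strictly between the two largest values of $f$, and put $A_i=\{f_i>w\}$. Let $c_0$ be given by Lemma 4.1, and put $c_1=c_0\min|\log(f/w)|>0$. Fix $0<\tau\le\zeta b$ so small that $I-\tau c_1-2\tau>\kappa-\eta$, and let $N=\lfloor e^{n(I-\tau c_1-2\tau)}\rfloor$. Define
$$\Theta_1=\{f_1,\dots,f_N\},$$
$$\Theta_0=\Big\{f_i-\tau h:\ i\le N,\ |h|\le1,\ \int h=0,\ \int h\log f_i\ge c_1\Big\}.$$

If $\Gamma$ contains the constants, the function $h$ of Lemma 4.1 satisfies
$$\int h\log f_i=\int h\log(f_i/w)\ge c_1.$$
So no subspace of dimension at most $c_0N-1$ separates these hypotheses. Neither does any partition with at most $e^{c_0N}$ cells.

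It remains to construct a test. Let $T_j$ be the sum of $\log(f_j(X)/m)$ over all observed points $X$. Reject $H_0$ when
$$\max_{j\le N}T_j\ge n(I-\tau c_1/2).$$
Under $f_i$, the mean of $T_i$ is $nI$. Under $g=f_i-\tau h\in\Theta_0$, it is at most $n(I-\tau c_1)$. In both cases the variance is $O(n)$. So $T_i$ falls on the correct side of the threshold with probability $1-O(1/n)$, uniformly.

For $j\ne i$, independence gives $\int f_i(f_j/m-1)=0$. Hence, in both models,
$$E_ge^{T_j}\le\exp\Big\{n\int g\,(f_j/m-1)\Big\}\le e^{2n\tau}.$$
By Markov's inequality, the probability under $g$ that some $T_j$ with $j\ne i$ reaches the threshold is at most $e^{-n\tau c_1/2}$.

Thus the hypotheses are $\gamma$-distinguishable for large $n$. Consequently $D_n(\gamma)\ge c_0N-1$ and $\log D_n^{\rm cell}(\gamma)\ge c_0N$. Letting $\eta\to0$ completes the proof. ∎
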